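\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vin}{\mathcal{V}^{\mathrm{in}}}
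\newcommand{\Veq}{\mathcal{V}^{\mathrm{eq}}}
\newcommand{\Sin}{S^{\mathrm{in}}}
\newcommand{\Seq}{S^{\mathrm{eq}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}

\begin{document}

\title{\LARGE \bf A Short Convergence Proof for Distributed Optimization with Coupling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Wu, Wang, and Lu that their integrated primal-dual proximal algorithm (IPLUX) has $O(1/k)$ objective error and constraint violation. We merge two of the three dual updates of IPLUX into one virtual queue, and we measure this queue just before it is clipped. The Lyapunov function then becomes a sum of squares, and the usual lemmas on virtual queues are not needed. One telescoping sum bounds a quadratic penalty function at the running average, and every claim of the theorem follows from that bound. The assumptions, the parameter range, and the explicit constants are those of the original theorem. The argument also shows that the slack of the inactive constraints can be removed from the constants.
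\end{abstract}

\section{Introduction}\label{sec:intro}

This paper revisits the convergence analysis of IPLUX \cite{WuX21}, an algorithm by which a network of agents $\V=\{1,\ldots,n\}$ solves the convex problem
\begin{equation}\label{eq:prob}
\begin{split}
\underset{x_i\in\mathbb{R}^{d_i},\;i\in\V}{\operatorname{minimize}}~~&\sum_{i\in\V}(f_i(x_i)+h_i(x_i))\\
\operatorname{subject~to}~~&\sum_{i\in\V}g_i(x_i)\le\zero_{\tilde p},\\
&\sum_{i\in\V}(A_ix_i-b_i)=\zero_{\tilde m},\\
&\sum_{j\in\Sin_i}g_{ij}^s(x_j)\le\zero,\quad\forall i\in\Vin,\\
&\sum_{j\in\Seq_i}A_{ij}^sx_j=b_i^s,\quad\forall i\in\Veq.
\end{split}
\end{equation}
Here, $f_i$ is smooth, $h_i$ may be nonsmooth and may equal $+\infty$, and $g_i$, $g_{ij}^s$ are vector-valued with convex entries. The first two constraints are \emph{dense}, in that they involve every agent. The last two are \emph{sparse}, and are specified by subsets $\Vin,\Veq,\Sin_i,\Seq_i$ of $\V$. The main result of Wu, Wang, and Lu \cite[Theorem~1]{WuX21} gives explicit $O(1/k)$ bounds on the objective error and the constraint violations of the averaged iterates. Our aim is a simpler proof of the same bounds.

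\subsection{Motivating Examples}\label{ssec:examples}

Let $G_k$ be the value of a scalar inequality constraint function at iteration $k$. IPLUX attaches to it the virtual queue
\begin{equation*}
q(k+1)=\max\{-G_{k+1},\,q(k)+G_{k+1}\},
\end{equation*}
with $q(0)=\max\{-G_0,0\}$. The analysis in \cite{WuX21} bounds the accumulated violation by $q(k)$ and places $q(k)^2-G_k^2$ in its Lyapunov function. Two examples with $a>0$ show what these choices cost.

\subsubsection{A Violated Constraint} If $G_0=0$ and $G_1=a$, then $q(1)^2-G_1^2=0$ however large $a$ is. This term alone does not detect the violation, so further estimates are required.

\subsubsection{A Slack Constraint} If $G_k=-a$ for all $k$, then $q(k)=a$ although nothing is violated. Any bound on $q(k)$ must therefore grow with the slack.

Both difficulties disappear if we track $m(k+1)=q(k)+G_{k+1}$, the value of the queue \emph{before} the maximum clips it. Indeed, $m(1)=a$ in the first example and $m(k)=0$ in the second. Our proof is built on this variable.

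\subsection{Literature Review}

IPLUX combines a proximal form of the Method of Multipliers \cite{Boyd11}, a dual form of P-EXTRA \cite{ShiW15a}, and the virtual queue of Yu and Neely \cite{YuH17}. The proof in \cite{WuX21} estimates the three parts separately and relies on the queue lemmas of \cite{YuH17}, as does the analysis of the composite method in \cite{YuH17b}. Among later works, \cite{WangD24} studies a gradient-projection relative of IPLUX with the same queue, and its constants also depend on the slack. The framework in \cite{LiuZ25} contains the part of IPLUX that handles dense equalities, but treats inequalities by another update. The recent rates in \cite{Kim26,Ran26} concern different algorithms. We know of no proof of the full theorem other than that of its authors.

Our argument also draws on centralized primal-dual methods. Unclipped queues for linear constraints appear in \cite{YuH17c}, and the link between linearized multiplier methods and extrapolated primal-dual steps is well known \cite{Chambolle11}. Moreover, $p(k)=q(k)+G_k$ obeys $p(k+1)=\max\{p(k)+2G_{k+1}-G_k,0\}$, which is the dual step in the extension of \cite{Chambolle11} by Hamedani and Aybat \cite{Hamedani18}. In these terms, $m(k+1)=p(k)+G_{k+1}-G_k$ has the form of the correction step of Tseng \cite{Tseng00}. These connections suggested the variable $m$, but we invoke no result from these works.

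\subsection{Contributions and Paper Organization}

The algorithm and the theorem are due to \cite{WuX21}. This paper contributes the following:
\begin{enumerate}
\item We derive the whole theorem from one inequality (Lemma~\ref{lem:main}), which is obtained by expanding the inner products in the optimality condition of the primal step and summing.
\item We dispense with the queue lemmas, the separate analysis of the sparse equalities, and the estimates that compensate for a negative term in the Lyapunov function.
\item With no further work, we obtain smaller constants and a weaker condition on the weights (Remark~\ref{rem:sharper}).
\end{enumerate}

Section~\ref{sec:reform} puts \eqref{eq:prob} in compact form. Section~\ref{sec:alg} recalls IPLUX and rewrites it with a single queue. Section~\ref{sec:conv} states the results and compares the proofs, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

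\subsection{Notation}

We write $(a,b,\ldots)$ for a stacked column vector, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ for the spectral norm. The vectors $\zero$ and $\one$ consist of zeros and ones. Maxima and inequalities of vectors are entrywise, and $[a]_+=\max\{a,\zero\}$. A symmetric positive semidefinite matrix $M$ has pseudoinverse $M^\dag$ and seminorm $\|a\|_M=\sqrt{a^TMa}$. The set on which a function $h$ is finite is $\dom(h)$.

\section{Problem Reformulation}\label{sec:reform}

Following \cite{WuX21}, we give each agent a variable $t_i\in\mathbb{R}^{\tilde p}$ and replace the dense inequality by $g_i(x_i)\le t_i$ $\forall i\in\V$ and $\sum_it_i=\zero$. Let $y_i=(x_i,t_i)$, $\by=(y_1,\ldots,y_n)$, $f(\by)=\sum_if_i(x_i)$, and $h(\by)=\sum_ih_i(x_i)$.

Let $\bG(\by)$ stack the vectors $g_i(x_i)-t_i$, $i\in\V$, and $\sum_{j\in\Sin_i}g_{ij}^s(x_j)$, $i\in\Vin$. Let $\bB$ be block diagonal with blocks $A_1,I_{\tilde p},\ldots,A_n,I_{\tilde p}$, let $\bc=(b_1,\zero_{\tilde p},\ldots,b_n,\zero_{\tilde p})$, and let $E=\one_n\otimes I_{\tilde m+\tilde p}$. Finally, write the stacked sparse equalities as $\bB^s\by=\bc^s$. Problem~\eqref{eq:prob} becomes
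\begin{equation}\label{eq:proby}
\begin{split}
\underset{\by}{\operatorname{minimize}}~~&\Phi(\by):=f(\by)+h(\by)\\
\operatorname{subject~to}~~&\bG(\by)\le\zero,\quad E^T(\bB\by-\bc)=\zero,\\
&\bB^s\by=\bc^s.
\end{split}
\end{equation}

\section{Algorithm}\label{sec:alg}

\subsection{Integrated Primal-Dual Proximal Algorithm}

IPLUX has parameters $\alpha,\gamma,\lambda,\rho>0$ and uses the matrices $W=P^W\otimes I_{\tilde m+\tilde p}$ and $H=P^H\otimes I_{\tilde m+\tilde p}$.

\begin{assumption}\label{asm:weights}
The matrices $P^W,P^H\in\mathbb{R}^{n\times n}$ are symmetric positive semidefinite, with $P^W\one=\one$, $\Null(P^H)=\operatorname{span}(\one)$, and $P^W+P^H\preceq I$.
\end{assumption}

For distributed implementation, \cite{WuX21} also requires $P^W$ and $P^H$ to respect the communication graph. This plays no role in the analysis. Assumption~\ref{asm:weights} gives
\begin{equation}\label{eq:WH}
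\begin{gathered}
WE=E,\qquad \Range(H)=\Null(E^T),\\
2I-2W-H=2(I-W-H)+H\succeq\mathbf{O}.
\end{gathered}
\end{equation}

The algorithm starts from any $\by(0)\in\dom(h)$, any $\bu(0)$, and any $\bv(0)\in\Range((\bB^s)^T)$, with $\bz(0)=\rho H\bu(0)$ and $\bq(0)=[-\bG(\by(0))]_+$. For $k\ge0$, the point $\by(k+1)$ minimizes
\begin{align}
&\langle\nabla f(\by(k)),\by\rangle+h(\by)+\tfrac{\alpha}{2}\|\by-\by(k)\|^2+\langle\bv(k),\by\rangle\nonumber\\
&+\tfrac{\gamma\lambda^2}{2}\|\by-\by(k)+\tfrac{1}{\lambda^2}(\bB^s)^T(\bB^s\by(k)-\bc^s)\|^2\nonumber\\
&+\langle W\bu(k)-\tfrac1\rho\bz(k),\bB\by-\bc\rangle+\tfrac{1}{2\rho}\|\bB\by-\bc\|^2\nonumber\\
&+\langle\bq(k)+\bG(\by(k)),\bG(\by)\rangle\label{eq:y}
\end{align}
over $\by$, and then
\begin{align}
\bv(k+1)&=\bv(k)+\gamma(\bB^s)^T(\bB^s\by(k+1)-\bc^s),\label{eq:v}\\
\bu(k+1)&=W\bu(k)+\tfrac1\rho(\bB\by(k+1)-\bc-\bz(k)),\label{eq:u}\\
\bz(k+1)&=\bz(k)+\rho H\bu(k+1),\label{eq:z}\\
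\bq(k+1)&=\max\{-\bG(\by(k\!+\!1)),\bq(k)\!+\!\bG(\by(k\!+\!1))\}.\label{eq:q}
\end{align}
As in \cite{WuX21}, the minimum in \eqref{eq:y} is understood to be attained, which is automatic for lower semicontinuous $h_i$. If a group of constraints is absent, its terms are omitted throughout.

\subsection{A Single Queue for the Sparse Constraints}\label{ssec:queue}

Let $M=(\bB^s)^T\bB^s$, and define $\tv(0)=\bB^sM^\dag\bv(0)$ and
\begin{equation}\label{eq:tv}
\tv(k+1)=\tv(k)+\gamma(\bB^s\by(k+1)-\bc^s).
\end{equation}
Then $\|\tv(0)\|=\|\bv(0)\|_{M^\dag}$. Since $\bv(0)\in\Range(M)$, \eqref{eq:v} gives $\bv(k)=(\bB^s)^T\tv(k)$ for all $k\ge0$. Put $\beta=\alpha+\gamma\lambda^2$ and
\begin{align*}
\bF(\by)&=\bigl(\bG(\by),\sqrt\gamma(\bB^s\by-\bc^s)\bigr),\qquad\bF_k=\bF(\by(k)),\\
\bQ(k)&=\bigl(\bq(k),\tv(k)/\sqrt\gamma\bigr).
\end{align*}
Expanding the second line of \eqref{eq:y} and completing the square in the third shows that \eqref{eq:y} equals, up to a constant,
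\begin{align}
&h(\by)+\langle\bQ(k)+\bF_k,\bF(\by)\rangle\nonumber\\
&+\langle\nabla f(\by(k)),\by\rangle+\tfrac\beta2\|\by-\by(k)\|^2\nonumber\\
&+\tfrac\rho2\|W\bu(k)+\tfrac1\rho(\bB\by-\bc-\bz(k))\|^2.\label{eq:ynew}
\end{align}

The queue before clipping is $\mm(k)=(\mm'(k),\tv(k)/\sqrt\gamma)$, where $\mm'(0)=\zero$ and $\mm'(k+1)=\bq(k)+\bG(\by(k+1))$. For every $k\ge0$, we have
\begin{align}
\mm(k+1)&=\bQ(k)+\bF_{k+1},\label{eq:m}\\
\bq(k)&=\max\{-\bG(\by(k)),\mm'(k)\}.\label{eq:clip}
\end{align}
Each entry of $\bQ(k)$ thus equals the corresponding entry of either $-\bF_k$ or $\mm(k)$, and therefore
\begin{equation}\label{eq:key}
\|\bQ(k)\|^2-\|\bF_k\|^2\le\|\mm(k)\|^2.
\end{equation}
This observation takes the place of the queue lemmas.

\section{Convergence Analysis}\label{sec:conv}

We work under the hypotheses of \cite{WuX21}.

\begin{assumption}\label{asm:prob}
The data of \eqref{eq:prob} meet these conditions:
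\begin{enumerate}[(a)]
\item Each $h_i$ is convex. On $\dom(h_i)$, the function $f_i$ is convex and has an $L_f$-Lipschitz gradient.
\item Each $g_i$ is convex and $L_g$-Lipschitz on $\dom(h_i)$, and each $g_{ij}^s$ is convex and $L_{g^s}$-Lipschitz on $\dom(h_j)$.
\item The optimal value is attained.
\item Some feasible point in the relative interior of $\prod_i\dom(h_i)$ satisfies all the inequalities strictly.
\end{enumerate}
\end{assumption}

These conditions pass to \eqref{eq:proby}. This routine step is the same as in \cite{WuX21}, and we include it to be self-contained.

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{asm:prob}, $\bG$ is $L$-Lipschitz on $\dom(h)$, where
\begin{equation*}
L^2=1+L_g^2+L_{g^s}^2\max_{j\in\V}\sum_{i\in\Vin:\,j\in\Sin_i}|\Sin_i|.
\end{equation*}
Moreover, \eqref{eq:proby} has an optimal solution $\by^\star$ and a multiplier $(\bq^\star,u^\star,\tv^\star)$, meaning that $\bq^\star\ge\zero$ and, for all $\by\in\dom(h)$,
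\begin{align}
\Phi(\by^\star)\le{}&\Phi(\by)+\langle\bq^\star,\bG(\by)\rangle+\langle u^\star,E^T(\bB\by-\bc)\rangle\nonumber\\
&+\langle\tv^\star,\bB^s\by-\bc^s\rangle.\label{eq:mult}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

Fix any such solution and multiplier. Let $\bz^\star=\bB\by^\star-\bc$ and $\bar\by(k)=\frac1k\sum_{\ell=1}^k\by(\ell)$. The constant called $R(0)$ in \cite{WuX21} is
\begin{align*}
R_0={}&\tfrac1{2\rho}\|\bz(0)-\bz^\star\|_{H^\dag}^2+\tfrac\rho2\|\bu(0)\|_W^2+\tfrac1{2\gamma}\|\bv(0)\|_{M^\dag}^2\\
&+\tfrac\beta2\|\by(0)-\by^\star\|^2+\tfrac12\|\bq(0)\|^2-\tfrac12\|\bG(\by(0))\|^2.
\end{align*}
We collect the three constraint violations and the initial dual variables in
\begin{align*}
\be(\by)&=\Bigl([\bG(\by)]_+,\;\tfrac{1}{\sqrt{\rho n}}E^T(\bB\by-\bc),\;\sqrt\gamma(\bB^s\by-\bc^s)\Bigr),\\
\bw^0&=\Bigl(\zero,\;\sqrt{\rho/n}\,E^T\bu(0),\;\tv(0)/\sqrt\gamma\Bigr).
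\end{align*}
The next lemma bounds a quadratic penalty function at $\bar\by(k)$.

\begin{lemma}\label{lem:main}
Let Assumptions~\ref{asm:weights} and~\ref{asm:prob} hold, with $\alpha\ge L_f+L^2$ and $\lambda\ge\|\bB^s\|_2$. For every $k\ge1$,
\begin{equation}\label{eq:main}
k\bigl(\Phi(\bar\by(k))-\Phi(\by^\star)\bigr)+\tfrac12\|\bw^0+k\,\be(\bar\by(k))\|^2\le R_0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

Dropping the square in \eqref{eq:main} bounds the objective from above. Inserting \eqref{eq:mult} and completing the square bounds the violations. This gives \cite[Theorem~1]{WuX21} with its original constants.

\begin{theorem}[Wu, Wang, and Lu]\label{thm:main}
Let Assumptions~\ref{asm:weights} and~\ref{asm:prob} hold, with $\alpha\ge L_f+L^2$ and $\lambda\ge\|\bB^s\|_2$. For every $k\ge1$,
\begin{gather}
\bG(\bar\by(k))\le\frac{V_{\bq}}{k}\one,\label{eq:T1}\\
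\|E^T(\bB\bar\by(k)-\bc)\|\le\frac{\rho V_{\bu}}{k},\label{eq:T2}\\
\|\bB^s\bar\by(k)-\bc^s\|\le\frac{V_{\bv}}{\gamma k},\label{eq:T3}\\
-\frac{R_\Phi}{k}\le\Phi(\bar\by(k))-\Phi(\by^\star)\le\frac{R_0}{k},\label{eq:T4}
\end{gather}
with the nonnegative constants $R_0$ and
\begin{align*}
V_{\bq}={}&2(\|\bq^\star\|+\sqrt C),\\
V_{\bu}={}&\sqrt n\bigl(\|\bu(0)\|_W+\sqrt n\|u^\star\|+\sqrt{2C/\rho}\bigr),\\
V_{\bv}={}&\|\bv(0)\|_{M^\dag}+\|\tv^\star\|+\sqrt{2\gamma C},\\
R_\Phi={}&V_{\bq}\one^T\bq^\star+\rho V_{\bu}\|u^\star\|+V_{\bv}\|\tv^\star\|/\gamma,\\
C={}&R_0+\rho\sqrt n\|u^\star\|\|\bu(0)\|_W+\tfrac1\gamma\|\tv^\star\|\|\bv(0)\|_{M^\dag}\\
&+\tfrac{\rho n}2\|u^\star\|^2+\tfrac1{2\gamma}\|\tv^\star\|^2+\|\bq^\star\|^2+\tfrac12\|\bG(\by^\star)\|^2.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

The bounds carry over to problem~\eqref{eq:prob} at $\bar x_i(k)=\frac1k\sum_{\ell=1}^kx_i(\ell)$, which recovers \cite[Corollary~1]{WuX21}.

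\begin{corollary}\label{cor:x}
In the setting of Theorem~\ref{thm:main},
\begin{equation*}
\sum_{i\in\V}g_i(\bar x_i(k))\le\frac{nV_{\bq}+\rho V_{\bu}}{k}\one.
\end{equation*}
The sparse inequalities, the dense equality, the sparse equalities, and the objective of \eqref{eq:prob} obey the bounds in \eqref{eq:T1}, \eqref{eq:T2}, \eqref{eq:T3}, and \eqref{eq:T4}, respectively.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{rem}\label{rem:sharper}
The proof shows that $C$ can be replaced by
\begin{equation}\label{eq:C0}
C_0=C-\tfrac12\|\bq^\star\|^2-\tfrac12\|\bG(\by^\star)\|^2,
\end{equation}
in which the slack $\bG(\by^\star)$ no longer appears, and that \eqref{eq:T1} can be sharpened to $k\|[\bG(\bar\by(k))]_+\|\le\|\bq^\star\|+\sqrt{2C_0}$. Also, the condition $P^W+P^H\preceq I$ is used only to obtain $2I-2W-H\succeq\mathbf{O}$, so $P^W+\frac12P^H\preceq I$ suffices.
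\end{rem}

\subsection{Comparison with Related Works}

Our comparison refers to the arXiv version of \cite{WuX21}. We share with \cite{WuX21,YuH17} the standard plan of telescoping a one-step inequality and then using a multiplier to complete a square. We also keep from \cite{WuX21} the P-EXTRA-type energy for $\bu$ and $\bz$ and the way the dense residual is recovered from $\bu$, and from \cite{YuH17} the polarization of two successive constraint values.

The simplification comes from Section~\ref{ssec:queue} and is itemized in Table~\ref{tab:compare}. The Lyapunov function in \cite{WuX21} contains $-\frac12\|\bG(\by(k))\|^2$. Its nonnegativity is proved there by one argument for $k=0$ and another for $k\ge1$, and a third argument extracts a bound on $\|\bq(k)\|$ at the price of $\|\bG(\by^\star)\|^2$. In our proof, \eqref{eq:key} absorbs the negative term at once, and the square that remains already dominates the violation. The sparse equalities are further entries of the same queue, so they need no one-step estimate of their own.

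\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{0.55\columnwidth}|c|c|}
\hline
Ingredient & \cite{WuX21} & This paper\\
\hline
Constraint groups estimated per step & 3 & 2\\
\hline
Queue lemmas taken from \cite{YuH17} & 2 & 0\\
\hline
Estimates compensating for $-\|\bG(\by(k))\|^2$ & 3 & 0\\
\hline
Pseudoinverses in the one-step estimate & 2 & 0\\
\hline
Applications of \eqref{eq:mult} & 2 & 1\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We have reproved the $O(1/k)$ convergence theorem for IPLUX under its original hypotheses and with its original constants. Once the sparse constraints share one queue and that queue is measured before clipping, the theorem reduces to a single bound on a quadratic penalty function. The same argument yields constants that do not involve the slack of the inactive constraints.

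\appendix

\subsection{Proof of Proposition~\ref{prop:basic}}\label{app:prop}

Let $\Delta$ denote the change of a quantity between two points of $\dom(h)$. By the triangle and Cauchy--Schwarz inequalities,
\begin{gather*}
\|\Delta g_i-\Delta t_i\|^2\le(1+L_g^2)(\|\Delta x_i\|^2+\|\Delta t_i\|^2),\\
\Bigl\|\sum_{j\in\Sin_i}\Delta g_{ij}^s\Bigr\|^2\le L_{g^s}^2|\Sin_i|\sum_{j\in\Sin_i}\|\Delta x_j\|^2.
\end{gather*}
Summing over $i$ gives $\|\Delta\bG\|^2\le L^2\|\Delta\by\|^2$.

The $x$-part of a feasible point of \eqref{eq:proby} is feasible for \eqref{eq:prob}. Conversely, setting $t_i=g_i(x_i)-\frac1n\sum_jg_j(x_j)$ lifts a feasible point of \eqref{eq:prob} to one of \eqref{eq:proby}, preserving the objective value and the strictness of the inequalities. Hence \eqref{eq:proby} has an optimal solution, as well as a feasible point in the relative interior of $\dom(h)$ with $\bG<\zero$. A convex program with a finite optimal value and such a Slater point has a multiplier \cite[Theorem~28.2]{Rockafellar70}, which is \eqref{eq:mult}.

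\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

Since $E^T\bz^\star=\zero$, \eqref{eq:WH} gives $\bz(0)-\bz^\star\in\Range(H)$. Define $\bzeta(0)=H^\dag(\bz(0)-\bz^\star)/\rho$ and $\bzeta(\ell+1)=\bzeta(\ell)+\bu(\ell+1)$. Then $\bz(\ell)-\bz^\star=\rho H\bzeta(\ell)$ by \eqref{eq:z}, and \eqref{eq:u} reads
\begin{equation}\label{eq:net}
\tfrac1\rho\bB(\by(\ell+1)-\by^\star)=\bu(\ell+1)-W\bu(\ell)+H\bzeta(\ell).
\end{equation}
Our Lyapunov function is $\|\mm(\ell)\|^2+D(\ell)$, where
\begin{equation*}
D(\ell)=\beta\|\by(\ell)-\by^\star\|^2+\rho\|\bu(\ell)\|_W^2+\rho\|\bzeta(\ell)\|_H^2.
\end{equation*}

\subsubsection{One step}
Fix $\ell\ge0$. We omit the index $\ell$ and mark the index $\ell+1$ by a superscript $+$. By \eqref{eq:clip}, $\bq+\bG(\by)\ge\zero$, so $\langle\bQ+\bF,\bF(\cdot)\rangle$ is convex on $\dom(h)$ and is nonpositive at $\by^\star$. The last two lines of \eqref{eq:ynew} form a quadratic whose gradient at $\by^+$ is $\nabla f(\by)+\beta(\by^+-\by)+\bB^T\bu^+$, by \eqref{eq:u}. The first-order optimality condition for $\by^+$, tested at $\by^\star$, therefore yields
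\begin{align}
0\ge{}&h(\by^+)-h(\by^\star)+\langle\nabla f(\by),\by^+-\by^\star\rangle\nonumber\\
&+\beta\langle\by^+-\by,\by^+-\by^\star\rangle+\langle\bQ+\bF,\bF^+\rangle\nonumber\\
&+\langle\bu^+,\bB(\by^+-\by^\star)\rangle.\label{eq:opt}
\end{align}
As $f$ is convex with an $L_f$-Lipschitz gradient on $\dom(h)$,
\begin{equation*}
\langle\nabla f(\by),\by^+-\by^\star\rangle\ge f(\by^+)-f(\by^\star)-\tfrac{L_f}2\|\by^+-\by\|^2.
\end{equation*}
The other three inner products expand exactly, the last two by means of \eqref{eq:m} and \eqref{eq:net}:
\begin{align*}
&2\langle\by^+-\by,\by^+-\by^\star\rangle\\
&\quad=\|\by^+-\by^\star\|^2-\|\by-\by^\star\|^2+\|\by^+-\by\|^2,\\
&2\langle\bQ+\bF,\bF^+\rangle\\
&\quad=\|\mm^+\|^2-\bigl(\|\bQ\|^2-\|\bF\|^2\bigr)-\|\bF^+-\bF\|^2,\\
&\tfrac2\rho\langle\bu^+,\bB(\by^+-\by^\star)\rangle=2\langle\bu^+,\bu^+-W\bu+H\bzeta\rangle\\
&\quad=\|\bu^+\|_W^2-\|\bu\|_W^2+\|\bzeta^+\|_H^2-\|\bzeta\|_H^2\\
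&\qquad+\|\bu^+-\bu\|_W^2+\|\bu^+\|_{2I-2W-H}^2.
\end{align*}
The final two terms are nonnegative by \eqref{eq:WH}. In addition,
\begin{align*}
\|\bF^+-\bF\|^2&\le(L^2+\gamma\lambda^2)\|\by^+-\by\|^2\\
&\le(\beta-L_f)\|\by^+-\by\|^2
\end{align*}
by the conditions on $\lambda$ and $\alpha$. Substituting into \eqref{eq:opt} leaves
\begin{equation}\label{eq:step}
\begin{split}
&2\bigl(\Phi(\by^+)-\Phi(\by^\star)\bigr)+\|\mm^+\|^2+D^+\\
&\qquad\le\|\bQ\|^2-\|\bF\|^2+D.
\end{split}
\end{equation}

\subsubsection{Summation}
For $\ell=0$, the right-hand side of \eqref{eq:step} equals $2R_0-\gamma\|\bB^s\by(0)-\bc^s\|^2$. For $\ell\ge1$, it is at most $\|\mm(\ell)\|^2+D(\ell)$ by \eqref{eq:key}. Summing over $\ell=0,\ldots,k-1$ and using the convexity of $\Phi$, we obtain
\begin{equation}\label{eq:sum}
2k\bigl(\Phi(\bar\by(k))-\Phi(\by^\star)\bigr)+\|\mm(k)\|^2+\rho\|\bu(k)\|_W^2\le2R_0.
\end{equation}
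Summing the dual updates in the same way gives
\begin{align*}
\mm'(k)&\ge k\,\bG(\bar\by(k)),\\
E^T\bu(k)&=E^T\bu(0)+\tfrac k\rho E^T(\bB\bar\by(k)-\bc),\\
\tv(k)&=\tv(0)+k\gamma(\bB^s\bar\by(k)-\bc^s).
\end{align*}
The first line uses $\mm'(\ell+1)\ge\mm'(\ell)+\bG(\by(\ell+1))$, which follows from \eqref{eq:clip}, and the convexity of $\bG$. The second comes from \eqref{eq:net} multiplied by $E^T$, and the third from \eqref{eq:tv}. Finally, $WE=E$ and $E^TE=nI$ imply, for every $\bu$,
\begin{equation}\label{eq:mean}
\|\bu\|_W^2-\tfrac1n\|E^T\bu\|^2=\|\bu-\tfrac1nEE^T\bu\|_W^2\ge0.
\end{equation}
Hence the three blocks of $\bw^0+k\,\be(\bar\by(k))$ have squared norms at most $\|\mm'(k)\|^2$, $\rho\|\bu(k)\|_W^2$, and $\|\tv(k)\|^2/\gamma$, and \eqref{eq:main} follows from \eqref{eq:sum}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Write $\be=\be(\bar\by(k))$, $\delta=\Phi(\bar\by(k))-\Phi(\by^\star)$, and $\bw^\star=(\bq^\star,\sqrt{\rho n}\,u^\star,\tv^\star/\sqrt\gamma)$. Subscripts $j=1,2,3$ denote blocks. Since $\bq^\star\ge\zero$, \eqref{eq:mult} at $\bar\by(k)$ and Lemma~\ref{lem:main} give
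\begin{equation}\label{eq:sandwich}
-\langle\bw^\star,k\be\rangle\le k\delta\le R_0-\tfrac12\|\bw^0+k\be\|^2.
\end{equation}
Comparing the two ends and completing the square,
\begin{equation*}
\tfrac12\|k\be+\bw^0-\bw^\star\|^2\le R_0+\tfrac12\|\bw^\star\|^2-\langle\bw^\star,\bw^0\rangle\le C_0,
\end{equation*}
where $C_0\le C$ is defined in \eqref{eq:C0}. The last step is the Cauchy--Schwarz inequality in each block, with $\bw_1^0=\zero$, $\|\bw_2^0\|\le\sqrt\rho\|\bu(0)\|_W$ by \eqref{eq:mean}, and $\|\bw_3^0\|=\|\bv(0)\|_{M^\dag}/\sqrt\gamma$. Consequently,
\begin{equation*}
k\|\be_j\|\le\|\bw_j^0\|+\|\bw_j^\star\|+\sqrt{2C_0},\qquad j=1,2,3.
\end{equation*}
The three right-hand sides are at most $V_{\bq}$, $\sqrt{\rho/n}\,V_{\bu}$, and $V_{\bv}/\sqrt\gamma$, which proves \eqref{eq:T1}--\eqref{eq:T3}. Since $\|\bq^\star\|\le\one^T\bq^\star$, the same bounds give $\langle\bw^\star,k\be\rangle\le R_\Phi$, so \eqref{eq:sandwich} proves \eqref{eq:T4}.

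As for the signs of the constants, the argument has shown $C\ge C_0\ge0$. The sign of $R_0$ was not needed, but $R_0\ge0$ holds because $\bG(\by^\star)\le\zero$ gives $\|\bG(\by(0))\|^2-\|\bq(0)\|^2=\|[\bG(\by(0))]_+\|^2\le L^2\|\by(0)-\by^\star\|^2$, and $L^2\le\beta$.

\subsection{Proof of Corollary~\ref{cor:x}}\label{app:cor}

At $\bar\by(k)$, write $\sum_ig_i(x_i)=\sum_i(g_i(x_i)-t_i)+\sum_it_i$. The first sum consists of $n$ subvectors of $\bG$, and the second is a subvector of $E^T(\bB\by-\bc)$, so \eqref{eq:T1} and \eqref{eq:T2} give the displayed bound. The other residuals of \eqref{eq:prob} are subvectors of those in \eqref{eq:T1}--\eqref{eq:T3}, and the two objectives coincide.

\begin{thebibliography}{99}

\bibitem{WuX21}
X.~Wu, H.~Wang, and J.~Lu, ``Distributed optimization with coupling constraints,'' arXiv:2102.12989, 2021. Journal version: \emph{IEEE Transactions on Automatic Control}, vol.~68, no.~3, pp. 1847--1854, 2023.

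\bibitem{Boyd11}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Foundations and Trends in Machine Learning}, vol.~3, no.~1, pp. 1--122, 2011.

\bibitem{ShiW15a}
W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``A proximal gradient algorithm for decentralized composite optimization,'' \emph{IEEE Transactions on Signal Processing}, vol.~63, no.~22, pp. 6013--6023, 2015.

\bibitem{YuH17}
H.~Yu and M.~J. Neely, ``A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs,'' \emph{SIAM Journal on Optimization}, vol.~27, no.~2, pp. 759--783, 2017.

\bibitem{YuH17b}
H.~Yu and M.~J. Neely, ``A primal-dual parallel method with $O(1/\epsilon)$ convergence for constrained composite convex programs,'' arXiv:1708.00322, 2017.

\bibitem{WangD24}
D.~Wang, X.~Wu, Z.~Ou, and J.~Lu, ``Globally-constrained decentralized optimization with variable coupling,'' arXiv:2407.10770, 2024.

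\bibitem{LiuZ25}
Z.~Liu, X.~Wu, D.~Wang, and J.~Lu, ``A unified dual consensus approach to distributed optimization with globally-coupled constraints,'' arXiv:2503.10534, 2025.

\bibitem{Kim26}
Y.-U. Kim and H.-S. Ahn, ``Distributed optimization with coupled constraints over time-varying digraph,'' arXiv:2604.10422, 2026.

\bibitem{Ran26}
L.~Ran, H.~Li, L.~Zheng, J.~Li, and R.~Tang, ``Distributed optimization involving non-Lipschitzian, linear composite functions: Unified algorithm design and convergence analysis,'' arXiv:2611.07703, 2026.

\bibitem{YuH17c}
H.~Yu and M.~J. Neely, ``A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths,'' arXiv:1701.04519, 2017.

\bibitem{Chambolle11}
A.~Chambolle and T.~Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{Journal of Mathematical Imaging and Vision}, vol.~40, no.~1, pp. 120--145, 2011.

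\bibitem{Hamedani18}
E.~Yazdandoost Hamedani and N.~S. Aybat, ``A primal-dual algorithm for general convex-concave saddle point problems,'' arXiv:1803.01401, 2018.

\bibitem{Tseng00}
P.~Tseng, ``A modified forward-backward splitting method for maximal monotone mappings,'' \emph{SIAM Journal on Control and Optimization}, vol.~38, no.~2, pp. 431--446, 2000.

\bibitem{Rockafellar70}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton, NJ: Princeton University Press, 1970.

\end{thebibliography}

\end{document}
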